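# The √ε Barrier in High Dimensional Robust Sparse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sparse estimation with an $\epsilon$-fraction of outliers, polynomial-time methods reach error about $\epsilon$ when the covariance is known. When it is unknown they reach only $\sqrt\epsilon$, unless the higher moments of the data have a sum-of-squares certificate. We prove, under the planted clique conjecture, that no assumption of light tails on the sparse marginals can replace that certificate. No polynomial-time algorithm estimates a sparse mean to error $o(\sqrt\epsilon)$, however many samples it draws. This holds even if the covariance is close to the identity and every sparse marginal is sub-exponential and nearly Gaussian, so that error $O(\epsilon)$ is statistically possible. The bound is tight: if the covariance is known to entrywise accuracy $\theta/k$, where $k$ is the sparsity, the polynomial-time rate is $\sqrt{\theta\epsilon}$, up to an additive $\epsilon\log(1/\epsilon)$. The lower bound also holds for sparse regression with noise uncorrelated with the covariates. The proof turns one planted graph into an unlimited supply of corrupted samples.

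## 1 Introduction

The statistical theory of sparse estimation looks at the data only along sparse directions. If the marginals in those directions are nearly Gaussian, a $k$-sparse mean in $\mathbb R^d$ can be estimated to error $O(\epsilon)$ from $O(k\log d/\epsilon^2)$ samples, an $\epsilon$-fraction of which are arbitrary. The covariance need not be known.

Efficient algorithms behave differently. Liu, Shen, Li and Caramanis [1] reduce robust sparse regression to robust sparse mean estimation of gradients. They obtain error $\widetilde O(\sigma\epsilon)$ for identity covariance, but only $\widetilde O(\sigma\sqrt\epsilon)$ for an unknown sparse covariance. The reason is that outliers at distance $1/\sqrt\epsilon$ can move the mean by $\sqrt\epsilon$ while changing a variance by only a constant. They do produce a very large fourth moment, but an algorithm must find the direction in which this happens.

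Later algorithms beat $\sqrt\epsilon$ when the moment bounds have short algebraic proofs. Hopkins and Li [2] asked whether bounded moments alone are enough. The usual evidence for hardness does not address this question, because it concerns algorithms that are short of samples. Here the algorithm may draw any polynomial number of them.

In this work we answer the sparse version of the question in the negative, by a reduction from the planted clique problem.

### 1.1 Related work

**Robust sparse estimation.** For Gaussians with identity covariance, error $\widetilde O(\epsilon)$ is achievable with about $k^2\log d/\epsilon^2$ samples [3, 1]. For an unknown bounded covariance, error $O(\sqrt\epsilon)$ is achievable under weak moment conditions, for the mean [4] and for regression [5]. Better rates are known under certifiably bounded moments, with $k^4$ or more samples [6, 5]. Certificates exist for distributions that are sub-Gaussian in *all* directions [7] and for log-concave distributions [8]. For general bounded moments, the best known certificates lose a power of $d$ [9].

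**Lower bounds.** Statistical query lower bounds indicate that $k^2$ samples are needed for known covariance [10], and that $k^4$ are needed to beat $\sqrt\epsilon$ for unknown covariance [6, 5]. Brennan and Bresler [11] derive the $k^2$ bound from variants of planted clique, following the approach of [12]. All these obstructions disappear at a fixed polynomial sample size. As noted in [2], statistical queries cannot show more here, since low-order moments determine the answer.

The closest work is [2]. It shows that *certifying* moment bounds is hard under the small-set expansion hypothesis. It proves hardness of *estimation* under a nonstandard strengthening of that hypothesis, and only for resilient distributions, which need not have higher moments.

We borrow from [2] the idea of summing independent vectors to lighten their tails. Using an adjacency matrix to define a covariance goes back at least to [13].

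### 1.2 Main contributions

- We give a sampler that turns a graph with a planted set into corrupted samples from a distribution whose mean is supported on that set (Theorem 2.1). Every sparse marginal of the authentic distribution is light-tailed and nearly Gaussian.

- Under the planted clique conjecture, error $o(\sqrt\epsilon)$ is impossible in polynomial time for such distributions (Corollary 3.1). To our knowledge, this is the first lower bound for this problem that rests on a standard conjecture and does not limit the sample size. Under the corresponding conjecture for planted dense subgraphs, the bound holds for each fixed $\epsilon$.

- The bound has the right dependence on how well the covariance is known. Together with standard upper bounds (Theorem 3.1), it gives the rate $\sqrt{\theta\epsilon}$, which interpolates between the two rates in [1].

- The lower bound extends to sparse regression (Theorem 4.1).

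Two cases are not settled. We bound higher moments only in sparse and approximately sparse directions, so the question of [2] for moments bounded in *all* directions remains open. In the regression result the noise is uncorrelated with the covariates but not independent of them. In particular, the results do not apply to the exactly Gaussian model of [1], where $\sqrt\epsilon$ can be beaten [5].

### 1.3 Setup, Notation and Outline

**Definition 1.1 ($\epsilon$-corrupted samples).** Draw $n$ independent samples from a distribution. An adversary inspects them and replaces at most $\epsilon n$ by arbitrary points.

An estimator *has error $\delta$* on a class if, for every member and every adversary, its output is within $\ell_2$ distance $\delta$ of the parameter with probability at least $2/3$. *Polynomial time* means $\mathrm{poly}(d/\epsilon)$ time and samples. As usual, we allow real arithmetic and Gaussian sampling.

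Assume $k\ge8$, put $s=\lceil k\log k\rceil$, and let
$$\mathcal U=\{u:\|u\|_2=1,\ \|u\|_1\le\sqrt s\}.$$
This set contains every $s$-sparse unit vector, and hence every $2k$-sparse one. Fix a large absolute constant $C_0$, and let $p\in[2,\infty]$.

**Model 1.1 (Class $\mathcal G(p,\theta)$).** The vector $X\in\mathbb R^d$ has a $k$-sparse mean $\mu$ and covariance $\Sigma$, and:

(a) $\frac12I\preceq\Sigma\preceq2I$ and $\|\Sigma-I\|_\infty\le\theta/k$.

(b) $\|\langle X-\mu,u\rangle\|_{L_q}\le C_0q$ for all $u\in\mathcal U$ and all finite $q\in[2,p]$.

(c) For all $u\in\mathcal U$, the law of $\langle X-\mu,u\rangle$ is within Kolmogorov distance $k^{-1/5}$ of $\mathcal N(0,u^\top\Sigma u)$.

By (a), the variance in each $k$-sparse direction is known to within $\theta$. For $p=\infty$, condition (b) says that the marginals are sub-exponential.

**Model 1.2 (Class $\mathcal R(p)$).** Here $y=\langle x,\beta^*\rangle+\xi$ with $\beta^*$ $k$-sparse. The covariates are centered and satisfy (b), and their covariance has spectrum in $[\frac12,2]$. The noise satisfies $\mathbb E\xi=0$, $\mathbb E[x\xi]=0$, and $\|\xi\|_{L_q}\le C_0\sigma q$ for all finite $q\in[2,p]$.

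**Model 1.3 (Planted graph).** Let $B$ be a symmetric $N\times N$ matrix with zero diagonal and independent uniform signs above it. Choose a uniformly random set $S$ of $k$ vertices. Obtain $A$ by overwriting the entry of each pair of distinct vertices of $S$ with $+1$, independently with probability $\lambda$. Given $A$, $k$ and $\lambda$, the task is to output a set $T$ with $|T\triangle S|\le k/6$.

For $\lambda=1$ and $k\gg\log N$, this is the planted clique problem. Indeed, with high probability each vertex outside $S$ has $k/2+o(k)$ neighbors in $S$. Then $S$ is exactly the set of vertices with at least $3k/4$ neighbors in $T$.

Call a parameter sequence *hard* if no randomized polynomial-time algorithm succeeds with probability at least $1/3$ for all large $N$. We use three hypotheses.

- **PC.** The task is hard whenever $\lambda=1$ and $k=o(\sqrt N)$.
- **Weak PC.** It is hard whenever $\lambda=1$ and $k\le N^{1/2-\gamma}$ for a fixed $\gamma>0$.
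- **PDS.** There is a constant $\theta_0>0$ such that it is hard whenever $\lambda\to0$ and $\lambda^2k^2/N\le\theta_0$.

The first two are the usual forms of the planted clique conjecture; see [14, 12]. The third is the conjectured threshold for recovering a planted dense subgraph; see [15] for low-degree evidence.

**Notation.** We write $\|M\|_\infty$ and $\|M\|_{1,1}$ for the maximum and the sum of the absolute entries of $M$. The operator $\mathsf P_k$ keeps the $k$ largest coordinates in magnitude. The letter $C$ denotes absolute constants that may change from line to line.

Section 2 gives the reduction, and Sections 3 and 4 apply it. Proofs are in the appendices.

## 2 Sampling corrupted data from a graph

We take $d=N$ and set
$$\theta=\frac{\lambda^2k^2}{N},\qquad \rho=\frac{\epsilon}{10k},\qquad \kappa=\frac1{3\sqrt{\rho(1-\rho)N}},\qquad \mu_0=\kappa\rho\lambda k. \tag{1}$$
Each sample is a centered sum of randomly chosen columns of $A$, plus Gaussian noise that makes the covariance exactly $I$.

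> **Algorithm 1: Finding the planted set with a robust mean estimator**
>
> **Input:** $A$, $k$, $\lambda$, $\epsilon$, and an estimator that uses $n$ samples.
>
> 1. If $\|A\|_{\rm op}>3\sqrt N$, stop.
> 2. Generate $n$ independent copies of
> $$Y=\kappa A(b-\rho\mathbf 1)+g,$$
> where $b$ has independent Bernoulli$(\rho)$ entries and $g\sim\mathcal N\big(0,\,I-A^2/(9N)\big)$ is independent of $b$.
> 3. Run the estimator on these samples to get $\widehat\mu$.
> 4. **Output** $T=\{i:\widehat\mu_i\le-\mu_0/2\}$.

### 2.1 Recovery guarantees

Fix $p\in[12,\infty]$. The classes shrink as $p$ grows, so requiring $p\ge12$ loses nothing. We call a parameter sequence *admissible* if $k\ge N^{1/3}$, $\lambda\ge1/\log N$, $\theta\le10^{-4}$, $\epsilon\le1/2$, and
$$\frac{k^2}{\epsilon N}\le\begin{cases}\log k,&p=\infty,\\ k^{1/(2p)},&p<\infty.\end{cases} \tag{2}$$
These conditions imply $1/\epsilon\le\mathrm{poly}(N)$.

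**Theorem 2.1 (Meta-theorem).** For admissible parameters, the following holds with probability $1-o(1)$ over Model 1.3. The vector $Y$ can be coupled with a vector $X$ in $\mathcal G(p,\theta)$ so that
$$\Pr[X\ne Y]\le\epsilon/10.$$
Moreover, if $\|\widehat\mu-\mathbb EX\|_2\le\sqrt{\theta\epsilon}/50$, then the set in line 4 satisfies $|T\triangle S|\le k/6$.

*Proof sketch.* Let $E=A-B$, which is supported on $S\times S$. The authentic sample is
$$X=Y-\kappa Eb=\mu+\kappa B(b-\rho\mathbf 1)+g,\qquad \mu=-\kappa\rho E\mathbf 1. \tag{3}$$
It differs from $Y$ only when a planted column is selected, which has probability at most $\rho k$. The centering term, however, is present in every sample. It shifts the mean of $X$ on $S$ by a vector of norm about $\sqrt{\theta\epsilon}$.

The main point is that $X$ has light tails in every sparse direction. A sparse vector can correlate with an ordinary column as strongly as the indicator of $S$ does with a planted one. But it can do so with very few ordinary columns, whereas there are $k$ planted ones. Since $\rho$ is of order $\epsilon/k$, those few columns are almost never selected. The remaining columns each contribute a small amount, and their sum is nearly Gaussian. The full proof is in Appendix B.

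The graph is fixed once and the samples are exactly i.i.d. given the graph. This is why $n$ is unrestricted.

## 3 Robust sparse mean estimation with unknown covariance

### 3.1 Computational lower bounds

**Corollary 3.1.** For admissible parameters, a polynomial-time estimator with error $\sqrt{\theta\epsilon}/100$ on $\mathcal G(p,\theta)$ solves the planted problem with probability at least $1/3$ for all large $N$. Consequently:

1. Under PC, no polynomial-time estimator has error $f(\epsilon)=o(\sqrt\epsilon)$ on $\mathcal G(\infty,1)$.
2. Under Weak PC, for every finite $p$ and every $\gamma>0$, no polynomial-time estimator has error $O(\epsilon^{1/2+\gamma})$ on $\mathcal G(p,1)$.
3. Under PDS, there is $c>0$ such that for every fixed $\epsilon\in(0,\frac12]$ and $\theta\in(0,1]$, no $\mathrm{poly}(d)$-time estimator has error $c\sqrt{\theta\epsilon}$ on $\mathcal G(\infty,\theta)$. The degree of the polynomial may depend on $\epsilon$ and $\theta$.

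The hard instances have $k$ close to $\sqrt d$. Appending independent standard Gaussian coordinates leaves the proof unchanged, so $k$ may also be an arbitrarily small power of $d$.

### 3.2 Matching upper bounds

The next theorem adapts standard arguments to Model 1.1: projected medians, and the convex relaxation of sparse PCA used in [3, 1]. We include it to show that the gap is real and that Corollary 3.1 is tight.

**Theorem 3.1.** Let $\theta\le1$, and let $\epsilon$ be below a small absolute constant.

1. With $O(k\log d/\epsilon^2)$ samples and unbounded time, error $O(\epsilon+k^{-1/5})$ is achievable on $\mathcal G(p,\theta)$.
2. With $\mathrm{poly}(k,\log d,1/\epsilon)$ samples and polynomial time, error $O\big(\sqrt{\theta\epsilon}+\epsilon\log(1/\epsilon)\big)$ is achievable on $\mathcal G(\infty,\theta)$.

In the instances behind parts 1–3 of Corollary 3.1 we have $k^{-1/5}\le\epsilon$, so their statistical error is $O(\epsilon)$. Under PDS, for fixed $\epsilon$ and $\epsilon\log^2(1/\epsilon)\le\theta\le1$, the best polynomial-time error is $\Theta(\sqrt{\theta\epsilon})$. An algorithm that uses only second moments attains it.

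## 4 Robust sparse regression with unknown covariance

The method of [1] calls a robust mean estimator on gradients, so Corollary 3.1 limits what a general-purpose subroutine can give it. In Model 1.2 the same limit applies to every regression algorithm.

**Theorem 4.1.** Under PC, no polynomial-time estimator has error $\sigma f(\epsilon)$ on $\mathcal R(\infty)$ with $f(\epsilon)=o(\sqrt\epsilon)$. Under Weak PC, none has error $O(\sigma\epsilon^{1/2+\gamma})$ on $\mathcal R(p)$, for any finite $p$ and $\gamma>0$. Under PDS, there is $c>0$ such that for every fixed $\epsilon\in(0,\frac12]$, no $\mathrm{poly}(d)$-time estimator has error $c\sigma\sqrt\epsilon$ on $\mathcal R(\infty)$.

The reduction feeds the estimator pairs $(yY,y)$, where $y$ is a random sign. The least-squares parameter of $(yX,y)$ is not exactly sparse. We make it sparse by altering the authentic distribution on a further event of probability $\epsilon/10$.

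This obstruction is again computational, since the parameter is identifiable far more accurately.

**Lemma 4.1.** Let $\epsilon$ be below a small absolute constant. If two members of $\mathcal R(\infty)$ with noise level $\sigma$ are within total variation distance $2\epsilon$, then their parameters differ by $O(\sigma\epsilon\log^2(1/\epsilon))$.

Both statements are proved in Appendix D.

---

In the proofs for the reduction, the parameters are admissible and $N$ is large. Thus $N^{1/3}\le k\le\sqrt N\log N$. We write $E=A-B$ and $\tau=10\sqrt{k\log N}$, and note that $\tau=o(\lambda^2k)$.

## A Regularity properties of the planted graph

**Lemma A.1.** With probability $1-o(1)$, all of the following hold.

(R1) $\|B\|_{\rm op}\le2.5\sqrt N$.

(R2) $|(E\mathbf 1)_i-\lambda k|\le\tau$ for all $i\in S$.

(R3) $|(A^2-B^2)_{ij}|\le\lambda^2k\,\mathbf 1[i,j\in S]+\tau$ for all $i,j$.

(R4) $\|(Bu)_J\|_2\le C\sqrt{s\log N}$ for all $u\in\mathcal U$ and all $J\subseteq[N]$ with $|J|\le s$.

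*Proof.* (R1) holds because $\|B\|_{\rm op}=(2+o(1))\sqrt N$ with probability $1-o(1)$ [16].

For $i\in S$, the quantity $(E\mathbf 1)_i$ is a sum of $k-1$ independent variables in $\{0,2\}$, each with mean $\lambda$. Hoeffding's inequality and a union bound give (R2).

The diagonal of $A^2-B^2$ is zero. For $i\ne j$,
$$(A^2-B^2)_{ij}=\sum_{l\in S\setminus\{i,j\}}(A_{il}A_{jl}-B_{il}B_{jl}).$$
The terms are independent and bounded by 2 in absolute value. Each has mean $\lambda^2$ if $i,j\in S$, and mean zero otherwise. Hoeffding's inequality and a union bound give (R3).

For fixed unit vectors $w$ and $u$, the form $w^\top Bu$ is a sum of independent signs whose squared coefficients total at most 2. Hence $\Pr[|w^\top Bu|>t]\le2e^{-t^2/4}$. Take a union bound over all pairs of supports of size $s$, and over $\frac14$-nets of size $9^s$ on each support. It follows that every $s\times s$ submatrix of $B$ has norm at most $C\sqrt{s\log N}$.

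Now let $u\in\mathcal U$. Sort its coordinates by magnitude and split them into consecutive blocks $u^{(1)},u^{(2)},\dots$ of size $s$. Since $\|u^{(j+1)}\|_2\le\|u^{(j)}\|_1/\sqrt s$, we have $\sum_j\|u^{(j)}\|_2\le2$. The triangle inequality gives (R4). ∎

The matrix $E$ is symmetric and nonnegative, so its norm is at most its largest row sum. Therefore (R1) and (R2) give
$$\|E\|_{\rm op}\le2\lambda k=2\sqrt{\theta N},\qquad \|A\|_{\rm op}\le3\sqrt N. \tag{4}$$

## B Proofs for the meta-theorem

Fix a graph satisfying Lemma A.1. By (4), Algorithm 1 does not stop and the covariance of $g$ is positive semidefinite. Define $X$ by (3). If $b$ vanishes on $S$, then $Eb=0$. Hence
$$\Pr[X\ne Y]\le\rho k=\epsilon/10.$$

### B.1 Mean and covariance

The mean $\mu=-\kappa\rho E\mathbf 1$ is supported on $S$. By (R2) and (1),
$$\mu_i=-(1+o(1))\mu_0\ \text{ uniformly for }i\in S,\qquad k\mu_0^2=\frac{\theta\epsilon}{90(1-\rho)}. \tag{5}$$

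Since $\kappa^2\rho(1-\rho)=1/(9N)$, the covariance of $X$ is
$$\Sigma=I-\frac{A^2-B^2}{9N}. \tag{6}$$
By (R3),
$$\|\Sigma-I\|_\infty\le\frac{2\lambda^2k}{9N}\le\frac\theta k.$$
Also $A^2-B^2=AE+EB$, so (R1) and (4) give
$$\|\Sigma-I\|_{\rm op}\le2\sqrt\theta\le0.02. \tag{7}$$
This proves condition (a).

### B.2 Sparse marginals

**Lemma B.1.** The vector $X$ satisfies condition (c), and satisfies (b) with an absolute constant.

*Proof.* Fix $u\in\mathcal U$ and put $a=\kappa Bu$. Then
$$\langle X-\mu,u\rangle=\sum_ia_i(b_i-\rho)+\langle g,u\rangle,\qquad \rho(1-\rho)\sum_ia_i^2=\frac{\|Bu\|_2^2}{9N}\le1. \tag{8}$$

*Size of the coefficients.* Every $|a_i|$ is at most $\kappa\|u\|_1\le h$, where $h=\kappa\sqrt s$. By (1),
$$h^2=\frac{10sk}{9(1-\rho)\epsilon N}\le2\log k\cdot\frac{k^2}{\epsilon N}.$$
So (2) gives
$$h\le2\log k\quad(p=\infty),\qquad h\le k^{1/(2p)}\quad(p<\infty). \tag{9}$$
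In both cases $h\le k^{1/24}$.

Let $J$ index the $m=\lceil\sqrt k\rceil$ largest values of $|a_i|$. By (R4), each $i\notin J$ satisfies
$$|a_i|\le\frac{\|a_J\|_2}{\sqrt m}\le h':=Ch\sqrt{\frac{\log N}{m}}=o(k^{-1/5}). \tag{10}$$

*Small coefficients.* By Bernstein's inequality, (8) and (10), the sum over $i\notin J$ has $L_q$ norm at most $C(\sqrt q+qh')\le Cq$. The Gaussian term has variance at most 1, so its $L_q$ norm is at most $\sqrt q$.

*Large coefficients.* Let $Z=\sum_{i\in J}b_i$. The sum over $J$ is at most $h(Z+\mathbb EZ)$ in absolute value, so its $L_q$ norm is at most $2h\|Z\|_{L_q}$. Since $m\rho\le k^{-1/2}$,
$$\Pr[Z\ge j]\le(m\rho)^j\le k^{-j/2}\qquad(j=1,2,\dots).$$
We use this bound in two ways.

First, $Z$ is stochastically dominated by an exponential variable of rate $\frac12\log k$. Hence $\|Z\|_{L_q}\le2q/\log k$ for all $q\ge2$.

Second,
$$\mathbb EZ^q\le k^{-1/2}\sum_{j\ge1}j^qe^{-(j-1)}\le k^{-1/2}(Cq)^q.$$
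Hence $\|Z\|_{L_q}\le Cq\,k^{-1/(2p)}$ for $q\le p<\infty$.

In either case, (9) gives $2h\|Z\|_{L_q}\le Cq$. Adding the three contributions proves (b).

*Normal approximation.* By (8) and (10),
$$\sum_i\mathbb E|a_i(b_i-\rho)|^3\le\rho(1-\rho)\sum_i|a_i|^3\le m\rho h^3+h'=o(k^{-1/5}).$$
The Gaussian term can be split into arbitrarily many independent pieces, so its contribution to the sum of third moments can be made arbitrarily small. The total variance $u^\top\Sigma u$ is at least $1/2$. The Berry–Esseen theorem now gives (c). ∎

### B.3 Proof of Theorem 2.1

It remains to analyze line 4. By (5), each $i\in T\triangle S$ has $|\widehat\mu_i-\mu_i|\ge(\frac12-o(1))\mu_0$. Therefore
$$|T\triangle S|\le(4+o(1))\frac{\|\widehat\mu-\mu\|_2^2}{\mu_0^2}\le(4+o(1))\frac{90}{2500}\,k\le\frac k6.\qquad∎$$

## C Proofs for robust sparse mean estimation

### C.1 Proof of Corollary 3.1

Couple each sample $Y_i$ of Algorithm 1 with $X_i$ as in Theorem 2.1, independently over $i$. By Markov's inequality, at most $\epsilon n$ pairs differ, with probability at least $9/10$.

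Consider the adversary that presents the $Y_i$ on this event and the $X_i$ otherwise. It is allowed by Definition 1.1. So the estimator, run on the $Y_i$, is accurate with probability at least $2/3-1/10$. Algorithm 1 then succeeds with probability at least $2/3-1/10-o(1)>1/3$, in polynomial time.

It remains to choose admissible parameters in each case.

1. Take $\lambda=1$, $\epsilon=1/\log N$, and
$$k=\Big\lceil\sqrt N\max\{100f(\epsilon)/\sqrt\epsilon,\ 1/\log N\}\Big\rceil.$$
Then $\theta\to0$ and $f(\epsilon)\le\sqrt{\theta\epsilon}/100$. Also $k^2/(\epsilon N)=\theta\log N\le\log k$, so (2) holds. This contradicts PC.

2. We may assume $p\ge12$ and $\gamma\le1$. Take $\lambda=1$, $\epsilon=N^{-1/(6p)}$, and $k=\lceil N^{1/2-\gamma/(12p)}\rceil$. Then $k^2/(\epsilon N)\le1/\epsilon\le k^{1/(2p)}$. Also $\theta\ge\epsilon^\gamma$, so $\epsilon^{1/2+\gamma}=o(\sqrt{\theta\epsilon})$. This contradicts Weak PC.

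3. Given $\theta$, put $\theta'=\theta\min\{\theta_0,10^{-4}\}$. Take $\lambda=(\log N)^{-1/3}$ and $k=\lfloor\sqrt{\theta'N}/\lambda\rfloor$. Then $\lambda^2k^2/N\in[\theta'/2,\theta']$, so the instance lies in $\mathcal G(\infty,\theta)$. Condition (2) holds because $k^2/(\epsilon N)\le(\log N)^{2/3}/\epsilon$ and $\epsilon$ is fixed. Error $\sqrt{\theta'\epsilon}/200$ would therefore contradict PDS. ∎

### C.2 Proof of Theorem 3.1

*Part 1.* Halfspaces with $2k$-sparse normals have VC dimension $O(k\log d)$. So, with probability at least $0.9$, the empirical distribution function of the authentic sample is within $\epsilon$ of the true one in every $2k$-sparse direction $u$. Corruption changes it by at most another $\epsilon$.

By (a) and (c), the median $m_u$ of the corrupted projections is then within $O(\epsilon+k^{-1/5})$ of $\langle\mu,u\rangle$. (For bounded $k$ this follows from Chebyshev's inequality.) Output a $k$-sparse $\nu$ minimizing $\sup_u|m_u-\langle\nu,u\rangle|$. Testing with $u$ parallel to $\nu-\mu$ gives the claim.

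*Part 2.* Let $x_1,\dots,x_n$ be the authentic samples, and let $L=C\log(1/\epsilon)$. For $n=\lceil(Ck\log d/\epsilon)^C\rceil$, the following hold with probability at least $0.9$:
$$\Big\|\frac1n\sum_i(x_i-\mu)\Big\|_\infty\le\frac\epsilon{2k},\qquad \Big\|\frac1n\sum_i(x_i-\mu)(x_i-\mu)^\top-\Sigma\Big\|_\infty\le\frac\epsilon{2k}, \tag{11}$$
$$\frac1n\sum_i\big(\langle x_i-\mu,u\rangle^2-L^2\big)_+\le\epsilon\quad\text{for all $2k$-sparse unit }u. \tag{12}$$
To see this, note that (b) bounds the expectation in (12) by $\epsilon/4$. It also lets us truncate at $\|x_i-\mu\|_\infty\le C\log(nd)$ with negligible effect. Hoeffding's inequality then applies, with a union bound over the entries and over a net of the $2k$-sparse unit vectors.

Let $\widetilde x_i$ be the observed points. Define
$$\mathcal W=\Big\{w\ge0:\sum_iw_i=1,\ w_i\le\frac1{(1-\epsilon)n}\Big\},\qquad \mathcal H=\{H\succeq0:\mathrm{Tr}\,H=1,\ \|H\|_{1,1}\le2k\}.$$
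Given a $k$-sparse iterate $\nu$, solve the convex program
$$\min_{w\in\mathcal W}\ \max_{H\in\mathcal H}\ \sum_iw_i(\widetilde x_i-\nu)^\top H(\widetilde x_i-\nu)$$
to accuracy $\epsilon$. The next iterate is $\nu'=\mathsf P_k(\sum_iw_i\widetilde x_i)$.

Let $r=\|\nu-\mu\|_2$. By (a), $\mathrm{Tr}(\Sigma H)\le1+2\theta$ on $\mathcal H$. By (11), the uniform weights on the surviving authentic points therefore have value at most
$$\frac{1+2\theta+\epsilon+2\epsilon r+r^2}{1-\epsilon}.$$
Fix a $2k$-sparse unit vector $u$, and let $t(x)=\langle x-\mu,u\rangle$. Since $uu^\top\in\mathcal H$, the computed weights satisfy
$$\mathrm{Var}_w(t)\le1+C(\theta+\epsilon+r^2). \tag{13}$$

The weighted distribution shares mass at least $1-2\epsilon$ with the authentic empirical distribution. Let $\pi$ be a probability measure such that $(1-2\epsilon)\pi$ lies below both. By (12), the remaining authentic mass $2\epsilon$ contributes at most $2\epsilon L^2+\epsilon$ to the second moment of $t$. With (11) and Cauchy–Schwarz, this gives
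$$|\mathbb E_\pi t|\le C\epsilon L,\qquad \mathrm{Var}_\pi(t)\ge1-2\theta-C\epsilon L^2.$$
The variance formula for a mixture gives
$$\mathrm{Var}_w(t)\ge(1-2\epsilon)\mathrm{Var}_\pi(t)+\frac{1-2\epsilon}{2\epsilon}(\mathbb E_wt-\mathbb E_\pi t)^2.$$
Combining these with (13), we get
$$|\mathbb E_wt|\le C\big(\sqrt{\theta\epsilon}+\epsilon L+\sqrt\epsilon\,r\big).$$

Let $\bar x=\sum_iw_i\widetilde x_i$, and let $K$ be the union of the supports of $\nu'$ and $\mu$. Since $\nu'$ is a best $k$-sparse approximation of $\bar x_K$,
$$\|\nu'-\mu\|_2\le2\|\bar x_K-\mu\|_2\le C\big(\sqrt{\theta\epsilon}+\epsilon L\big)+r/2$$
for small $\epsilon$. Start from $\mathsf P_k$ applied to the coordinatewise median, which has $r=O(\sqrt k)$. Then $O(\log(k/\epsilon))$ iterations suffice. ∎

## D Proofs for robust sparse regression

### D.1 Proof of Theorem 4.1

Fix a graph satisfying Lemma A.1, and let $X$ be as in (3). By (5), $\|\mu\|_2\le\sqrt{\theta\epsilon}/9$. Put $M=\mathbb EXX^\top=\Sigma+\mu\mu^\top$. By (7), $\|M-I\|_{\rm op}\le0.03$.

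*The parameter.* Let $\beta^*$ be supported on $S$, with $\beta^*_S=M_{SS}^{-1}\mu_S$. Let $r=\mu-M\beta^*$. Then $r$ vanishes on $S$, and
$$\|\beta^*-\mu\|_2\le0.04\|\mu\|_2\le\frac{\sqrt{\theta\epsilon}}{100},\qquad \|r\|_2\le\|\mu\|_2. \tag{14}$$
For $j\notin S$ and $i\in S$, equation (6) and (R3) give $|M_{ji}|\le\tau/(9N)$. Hence
$$\|r\|_\infty\le\frac{\tau}{9N}\|\beta^*\|_1\le\frac{Ck\sqrt{\epsilon\log N}}{N}. \tag{15}$$

*The authentic distribution.* Put $\epsilon'=\epsilon/10$ and $z=-(1-\epsilon')r/\epsilon'$. Using an independent coin, let $X'=z$ with probability $\epsilon'$, and $X'=X$ otherwise. Let $y$ be an independent uniform sign, and set
$$x=yX',\qquad \xi=y-\langle x,\beta^*\rangle=y\big(1-\langle X',\beta^*\rangle\big).$$
We check that $(x,y)$ lies in $\mathcal R(p)$ with $\sigma=1$.

Both $x$ and $\xi$ are centered. Since $\langle z,\beta^*\rangle=0$,
$$\mathbb E[x\xi]=(1-\epsilon')(\mu-M\beta^*)+\epsilon'z=0.$$

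The covariance of $x$ is $(1-\epsilon')M+\epsilon'zz^\top$. By (14), $\epsilon'\|z\|_2^2\le\|\mu\|_2^2/\epsilon'\le\theta$. So its spectrum lies in $[\frac12,2]$.

For $u\in\mathcal U$, inequalities (15) and (2) give
$$|\langle z,u\rangle|\le\frac{\sqrt s\,\|r\|_\infty}{\epsilon'}\le C\log N\sqrt{\frac kN}\sqrt{\frac{k^2}{\epsilon N}}=o(1).$$
With Lemma B.1, this yields $\|\langle x,u\rangle\|_{L_q}\le Cq+\|\mu\|_2+o(1)\le C_0q$ for $q\le p$. Finally, $\beta^*/\|\beta^*\|_2\in\mathcal U$, so
$$\|\xi\|_{L_q}\le1+C_0q\|\beta^*\|_2\le C_0q.$$

*The reduction.* The pair $(yY,y)$ can be sampled from the graph. It differs from $(x,y)$ with probability at most $\epsilon/5$. Run the regression estimator on such pairs.

Suppose the estimator has error $\sqrt{\theta\epsilon}/100$. As in Appendix C.1, its output $\widehat\beta$ meets this bound with probability at least $2/3-1/5$. By (14), we then have $\|\widehat\beta-\mu\|_2\le\sqrt{\theta\epsilon}/50$. So line 4 of Algorithm 1, applied to $\widehat\beta$, solves the planted problem with probability at least $7/15-o(1)>1/3$.

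The three parameter choices of Appendix C.1, with $\theta=1$ in the third, give the three statements. ∎

### D.2 Proof of Lemma 4.1

Let the two laws $P$ and $P'$ have parameters $\beta\ne\beta'$. Put $\Delta=\beta'-\beta$ and $u=\Delta/\|\Delta\|_2\in\mathcal U$, and let
$$F=\langle x,u\rangle\big(y-\langle x,\beta\rangle\big).$$
Then $\mathbb E_PF=0$. If $\Sigma'$ is the covariance of $x$ under $P'$, then $\mathbb E_{P'}F=u^\top\Sigma'\Delta\ge\|\Delta\|_2/2$.

Under either law, Cauchy–Schwarz gives $\|F\|_{L_{q/2}}\le C_0^2q^2(\sigma+\|\Delta\|_2)$. Couple the laws so that they differ with probability at most $2\epsilon$. By Hölder's inequality,
$$\tfrac12\|\Delta\|_2\le2C_0^2q^2(2\epsilon)^{1-2/q}\big(\sigma+\|\Delta\|_2\big).$$
Take $q=\log(1/\epsilon)$. For small $\epsilon$, the term containing $\|\Delta\|_2$ on the right is absorbed by the left side, which leaves $\|\Delta\|_2\le C\sigma\epsilon\log^2(1/\epsilon)$. ∎
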